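# A Short Proof of the Error Bounds for the Approximate Fisher Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Lev and Wilson bound the error made when leave-one-out retraining is replaced by one step preconditioned with the Fisher information matrix. We derive both of their inequalities from the triangle inequality. The retrained and approximate parameters each lie near the original fit, and the chain rule shows that the two distances add up to no more than the claimed bound. No Taylor remainder is estimated, and the terms arising from such remainders disappear. The printed theorem omits two conditions that its proof uses, and we show that it is false without either. We prove it with both omissions repaired, under a curvature condition that is asymptotically optimal.

## 1 Introduction

Cross-validation, machine unlearning and data attribution all ask how a fitted model changes when a training point is removed [3, 4, 7]. Influence functions answer with a single Newton-type step from the original fit. Lev and Wilson [1] replace the Hessian in this step by the cheaper Fisher information matrix (FIM). Their main theorem [1, Th. 1] bounds the resulting error in a smooth function of the parameters.

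Their proof [1, Apps. D, E and H] passes from the leave-one-out objective to a Hessian model and then to a Fisher model. It estimates both discrepancies, compares minimizers, and finishes with two Taylor expansions of the inference objective. We show that the retrained and approximate parameters never need to be compared directly: it is enough to bound the right-hand side of the theorem from below.

Our contributions are the following.

- **A shorter proof of a stronger bound.** Both inequalities follow from one subgradient estimate and the chain rule (Th. 1). The intermediate Hessian model and all three Taylor expansions are eliminated, along with two smoothness constants.
- **The conditions the theorem needs.** The statement cannot be proved verbatim, because it is false as printed (Sec. 5). Its proof treats the unregularized gradient as zero at the regularized optimum, and treats the Fisher model as strongly convex. Th. 1 covers every instance in which these two steps are valid. It also covers nonzero gradients, once the step is corrected, and it needs only a fraction of order $n^{-2}$ of the curvature used in [1].

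**Notation:** Vectors carry the Euclidean norm and matrices the operator norm. We write $\partial\Phi$ for the subdifferential of a convex function $\Phi$. The gradient of a vector-valued map means its Jacobian.

## 2 Problem Statement

Consider data $(x_j,y_j)_{j=1}^n$ with $n\ge2$, losses $\ell_j:\mathbb R^d\to\mathbb R$, a regularizer $\pi$ and a parameter $\lambda\ge0$. Fix the index $i$ of the removed point, and set

$$
G\triangleq\frac1n\sum_{j\ne i}\ell_j,\qquad
\hat\theta\triangleq\arg\min\Big(G+\frac1n\ell_i+\lambda\pi\Big),\qquad
\hat\theta_{-i}\triangleq\arg\min\,(G+\lambda\pi).
$$

Each loss is a negative log-likelihood in a regular exponential family with natural parameter $f_j(\theta)\triangleq f(x_j;\theta)$:

$$
\ell_j(\theta)=A(f_j(\theta))-\langle t(y_j),f_j(\theta)\rangle-\beta(y_j).
$$

The log-partition function $A$ is smooth, and its gradient and Hessian are the mean and covariance of the statistic $t$ [12, Prop. 3.1].

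### 2.1 Inference Objective

The target is $T(\hat\theta_{-i})$ for a map $T:\mathbb R^d\to\mathbb R^k$, which may depend on $i$. An estimate $\theta$ of $\hat\theta_{-i}$ can be substituted into $T$ or into its linearization at $\hat\theta$. The respective errors are

$$
\begin{aligned}
e_{\rm plug}(\theta)&\triangleq\|T(\hat\theta_{-i})-T(\theta)\|,\\
e_{\rm lin}(\theta)&\triangleq\|T(\hat\theta_{-i})-T(\hat\theta)-\nabla T(\hat\theta)(\theta-\hat\theta)\|.
\end{aligned}
$$

## 3 The Approximate Fisher Influence Function

Let $\mathbf J_j(\theta)$ be the Jacobian of $f_j$, and let $r_j(\theta)\triangleq\nabla A(f_j(\theta))-t(y_j)$ be the residual, so that $\nabla\ell_j=\mathbf J_j^\top r_j$. The approximate FIM of [1] averages the model covariances of these gradients:

$$
\mathbf F\triangleq\frac1n\sum_{j=1}^n\mathbf F_j,\qquad
\mathbf F_j\triangleq\mathbf J_j(\hat\theta)^\top\,\nabla^2A(f_j(\hat\theta))\,\mathbf J_j(\hat\theta)\succeq0.
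$$

We also use

$$
\bar E_n\triangleq\sum_{j=1}^n\|r_j(\hat\theta)\|,\qquad
\tilde g_i\triangleq\|\nabla\ell_i(\hat\theta)\|,\qquad
b\triangleq-\frac1n\nabla\ell_i(\hat\theta),\qquad
s\triangleq\frac1n\sum_{j=1}^n\nabla\ell_j(\hat\theta).
$$

The estimator $\tilde\theta$ is the minimizer of the Fisher model of the leave-one-out objective,

$$
S(\theta)\triangleq\langle\nabla G(\hat\theta),\theta-\hat\theta\rangle+\tfrac12(\theta-\hat\theta)^\top\mathbf F(\theta-\hat\theta)+\lambda\pi(\theta).\tag{1}
$$

For invertible $\mathbf F$, this is the proximal Newton-type step [5]

$$
\tilde\theta=\operatorname{prox}^{\mathbf F}_{\lambda\pi}\big(\hat\theta-\mathbf F^{-1}\nabla G(\hat\theta)\big),\qquad
\operatorname{prox}^{\mathbf F}_{\lambda\pi}(v)\triangleq\arg\min_\theta\big\{(\theta-v)^\top\mathbf F(\theta-v)+2\lambda\pi(\theta)\big\}.
$$

The formula printed in [1] is $\tilde\theta^{\rm LW}\triangleq\operatorname{prox}^{\mathbf F}_{\lambda\pi}(\hat\theta-\mathbf F^{-1}b)$, and the proof there identifies $b$ with $\nabla G(\hat\theta)$. In fact $\nabla G(\hat\theta)=b+s$. The two estimators therefore agree when $s=0$, in particular when $\lambda=0$. We treat $\tilde\theta$ first and return to $\tilde\theta^{\rm LW}$ in Corol. 1.

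## 4 Theoretical Analysis

We first recall the hypotheses and the bounds of [1], and then give our result.

### 4.1 Related work

Giordano et al. [6] give finite-sample bounds for Hessian-based influence. Wilson, Kasy and Mackey [3] handle non-smooth penalties with a proximal step and an optimizer comparison lemma, and Suriyakumar and Wilson [4] apply this approach to unlearning. Rubinstein and Hopkins [8] show how pessimistic bounds based on global strong convexity can be, and develop local ones. The work closest to ours is [1]. Its authors have also published a journal article on the subject [2]. We have seen only its abstract, so our comparisons and counterexamples refer to [1].

The following are Assumps. 1, 2, 5, 6 and 7 of [1].

**Assumption 1** (Curvature). Each $\frac1n\ell_j$ is $\mu$-strongly convex, with $\mu>0$, and $\pi$ is convex.

**Assumption 2** (Loss Hessians). Each $\frac1n\ell_j$ is twice differentiable, and its Hessian is $M$-Lipschitz.

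**Assumption 3** (Features). Each $f_j$ is $C_f$-Lipschitz, and each $\mathbf J_j$ is $\tilde C_f$-Lipschitz.

**Assumption 4** (Inference Objective). The map $T$ is twice differentiable and $C_{T_1}$-Lipschitz, and $\nabla T$ is $C_{T_2}$-Lipschitz.

**Assumption 5** (Exponential Family). The losses have the form given in Sec. 2, with $\|\nabla^2A(f_j(\theta))\|\le Q$.

Define

$$
\Delta_0\triangleq\frac{2QC_f^2\tilde g_i}{n^2\mu^2}+\frac{2\tilde g_i\tilde C_f\bar E_n}{n\mu^2},\qquad
\Delta\triangleq\Delta_0+\frac{M\tilde g_i^2}{n^2\mu^3}.
$$

Under these assumptions, [1, Th. 1] asserts that

$$
e_{\rm plug}\le C_{T_1}\Delta+\tfrac12C_{T_2}\Delta^2,\qquad
e_{\rm lin}\le C_{T_1}\Delta+\frac{2C_{T_2}\tilde g_i^2}{n^2\mu^2}.\tag{2}
$$

Besides taking $s=0$, the proof in [1, App. E] applies a lemma about $\mu$-strongly convex functions to $2S$, called $\psi_3$ there. It thus uses that $S$ is $\mu/2$-strongly convex, which Assumps. 1–5 do not imply.

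### 4.2 Bounds by the Triangle Inequality

Much less curvature is sufficient.

**Assumption 6** (Fisher Curvature). The model $S$ is $\nu_n$-strongly convex, where

$$
\nu_n\triangleq\frac{\mu}{2n(n-1)-1}.
$$

This holds whenever $\mathbf F\succeq\nu_n\mathbf I$. Since $\nu_n\le\mu/3$, it is weaker than the condition used in [1]. By (4) below, it follows from the other assumptions when $\tilde C_f\bar E_n\le n(n-1)\mu$, for example for linear features or zero residuals.

Our main lemma bounds the length of the detour through $\hat\theta$.

**Lemma 1.** *Under Assumps. 1–3, 5 and 6,*

$$
\|\hat\theta_{-i}-\hat\theta\|+\|\tilde\theta-\hat\theta\|\le\Delta_0.
$$

*Proof sketch.* At $\hat\theta$, the vector $b$ is a subgradient of both $G+\lambda\pi$ and $S$. If $\mathbf F\succeq\mu\mathbf I$, each distance is therefore at most $\|b\|/\mu$, while the chain rule gives $\Delta_0\ge2\|b\|/\mu$. Otherwise the residuals must supply most of the curvature of the loss, which makes $\Delta_0$ large. The full proof is in App. B.

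**Theorem 1.** *Under Assumps. 1–6,*

$$
\max\{e_{\rm plug}(\tilde\theta),\,e_{\rm lin}(\tilde\theta)\}\le C_{T_1}\Delta_0.
$$

*In particular, $\tilde\theta$ satisfies both inequalities in (2), even with $M$ and $C_{T_2}$ replaced by zero.*

*Proof sketch.* Each error is at most $C_{T_1}$ times the sum in Lem. 1. See App. B.

**Corollary 1** (The Printed Estimator). *Under Assumps. 1–6, if $\mathbf F$ is invertible and $S$ is $\nu$-strongly convex, then*

$$
\max\{e_{\rm plug}(\tilde\theta^{\rm LW}),\,e_{\rm lin}(\tilde\theta^{\rm LW})\}\le C_{T_1}\big(\Delta_0+\|s\|/\nu\big).
$$

The proof is in App. C, and the example in Sec. 5.1 attains equality.

**Remark 1** (Normalization). Our proof uses Assump. 1 exactly as stated in [1], where $\mu$ is the curvature of each summand $\frac1n\ell_j$. Lem. 1 shows that, with this normalization, (2) also holds for the estimate $\hat\theta$, which ignores the deletion. So (2) does not by itself certify a gain from the Fisher step.

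One might instead read $\mu$ and $M$ as constants of the whole objective, as the proof in [1] does. The next proposition establishes (2) under that reading too. It is not needed for Th. 1. Its proof condenses the usual proximal Newton argument [1, 3, 5], and we claim no new idea for it.

**Proposition 1** (Constants of the Whole Objective). *Suppose Assumps. 3–5 hold, each $\ell_j$ is twice differentiable, and $G$ and $\pi$ are convex. Let $G+\lambda\pi$ be $m$-strongly convex, $\nabla^2G$ be $M'$-Lipschitz, and $S$ be $\nu$-strongly convex. Then*

$$
\|\tilde\theta-\hat\theta_{-i}\|\le\delta\triangleq\frac{(QC_f^2+\tilde C_f\bar E_n)\tilde g_i}{n^2m\nu}+\frac{M'\tilde g_i^2}{2n^2m^2\nu},
$$

$$
e_{\rm plug}(\tilde\theta)\le C_{T_1}\delta,\qquad
e_{\rm lin}(\tilde\theta)\le C_{T_1}\delta+\frac{C_{T_2}\tilde g_i^2}{2n^2m^2}.
$$

The proof is in App. D. For $(m,M',\nu)=(\mu,M,\mu/2)$ we have $\delta\le\Delta$, so (2) follows. Under Assumps. 1–2 we may take $m=(n-1)\mu$ and $M'=(n-1)M$, and then $\nu=\mu/2$ gives $\delta\le\Delta/(n-1)$.

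## 5 Counterexamples

We now show that both repairs are necessary. Throughout, $d=1$ and $T(\theta)=\theta$, so $C_{T_1}=1$, $C_{T_2}=0$, and the two errors coincide. We use the unit-variance Gaussian family, one of the examples in [1]. Thus $\ell_j=\frac12(f_j-y_j)^2$ up to a constant, and $Q=1$.

### 5.1 The Step Must Use the Leave-One-Out Gradient

Take $n=2$, $f_j(\theta)=\theta$, $(y_1,y_2)=(1,3)$, $\lambda\pi(\theta)=|\theta|$ and $i=1$. Assumps. 1–6 hold with $\mu=\frac12$ and $\mathbf F=1$.

Direct minimization gives $\hat\theta=\hat\theta_{-1}=1$. Hence $\tilde g_1=0$, and both bounds in (2) are zero. However,

$$
\tilde\theta^{\rm LW}=\arg\min_\theta\{(\theta-1)^2+2|\theta|\}=0,
$$

so the printed estimator has error $1$. This equals the bound in Corol. 1, since $s=-1$ and we may take $\nu=1$.

### 5.2 The Fisher Model Must Have Curvature

Let $n$ be even, $i=n$ and $\lambda=0$, so that $\tilde\theta=\tilde\theta^{\rm LW}$. For $\varepsilon>0$, take

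$$
f(x;\theta)=\sqrt{1+(\theta-x)^2},\qquad x_j=(-1)^j\varepsilon,\qquad y_j=0.
$$

Then $\ell_j(\theta)=\frac12(\theta-x_j)^2$ up to a constant. Assumps. 1–5 hold with $\mu=1/n$, $M=0$ and $C_f=\tilde C_f=1$. We compute

$$
\hat\theta=0,\qquad \tilde g_i=\varepsilon,\qquad \bar E_n=n\sqrt{1+\varepsilon^2},\qquad \mathbf F=\frac{\varepsilon^2}{1+\varepsilon^2},
$$

$$
\hat\theta_{-i}=-\frac{\varepsilon}{n-1},\qquad
\tilde\theta=-\frac{\varepsilon\mu}{\mathbf F},\qquad
\Delta=2\varepsilon+2n^2\varepsilon\sqrt{1+\varepsilon^2}.
$$

As $\varepsilon\to0$, the error tends to infinity while $\Delta\to0$. Invertibility of $\mathbf F$ is therefore insufficient, even if (2) is weakened by a constant factor.

Next choose $\varepsilon^2=1/(2n^3+4n-1)$, which gives $\mathbf F=\mu/(2n^2+4)$. Since $n^2\varepsilon^2<1$,

$$
|\tilde\theta-\hat\theta_{-i}|\ge(2n^2+3)\varepsilon>(2+2n^2+n^2\varepsilon^2)\varepsilon\ge\Delta.
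$$

Thus (2) holds at curvature $\mu/(2n^2-2n-1)$ and can fail at curvature $\mu/(2n^2+4)$. Assump. 6 is asymptotically optimal, including its leading constant.

## 6 Concluding Remarks

Once its two implicit conditions are addressed, the main theorem of [1] follows from the stability of strongly convex minimization and the chain rule. Second-order estimates are needed only to go further, as in Prop. 1. A natural next step is to analyze Fisher-based influence under local conditions like those of [8].

## References

[1] O. Lev and A. C. Wilson. The approximate Fisher influence function: Faster estimation of data influence in statistical models. arXiv:2407.08169.

[2] O. Lev and A. C. Wilson. Influence estimation in statistical models using the Fisher information matrix. *Transactions on Machine Learning Research*, 2026.

[3] A. Wilson, M. Kasy and L. Mackey. Approximate cross-validation: Guarantees for model assessment and selection. *AISTATS*, 2020.

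[4] V. M. Suriyakumar and A. C. Wilson. Algorithms that approximate data removal: New results and limitations. *NeurIPS*, 2022.

[5] J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM Journal on Optimization*, 2014.

[6] R. Giordano, W. Stephenson, R. Liu, M. I. Jordan and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.

[7] P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

[8] I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026. arXiv:2512.12572.

[9] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2002.

[10] N. N. Schraudolph. Fast curvature matrix-vector products for second-order gradient descent. *Neural Computation*, 2002.

[11] J. Martens. New insights and perspectives on the natural gradient method. *Journal of Machine Learning Research*, 2020.

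[12] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.

## Appendix A: Two Standard Lemmas

The first lemma is the classical estimate behind leave-one-out stability [9] and optimizer comparison [3]. The second is the Gauss–Newton decomposition of the Hessian [10, 11], which [1] also uses. Our contribution is to use the second to bound $\Delta_0$ from below.

**Lemma 2.** *If $\Phi$ is $m$-strongly convex with minimizer $\theta^*$, and $\xi\in\partial\Phi(\theta)$, then $\|\theta-\theta^*\|\le\|\xi\|/m$.*

*Proof.* Adding the strong convexity inequalities at $\theta$ and $\theta^*$, with subgradients $\xi$ and $0$, gives $m\|\theta-\theta^*\|^2\le\langle\xi,\theta-\theta^*\rangle$. Apply Cauchy–Schwarz. ∎

**Lemma 3.** *Under Assumps. 3 and 5, if $\ell_j$ is twice differentiable, then*

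$$
\|\mathbf F_j\|\le QC_f^2,\qquad \|\nabla^2\ell_j(\hat\theta)-\mathbf F_j\|\le\tilde C_f\|r_j(\hat\theta)\|.
$$

*Proof.* The first bound follows from $\|\mathbf J_j\|\le C_f$. For the second, take a unit vector $h$, put $\theta=\hat\theta+\tau h$, and write

$$
\nabla\ell_j(\theta)-\nabla\ell_j(\hat\theta)=\mathbf J_j(\theta)^\top\big(r_j(\theta)-r_j(\hat\theta)\big)+\big(\mathbf J_j(\theta)-\mathbf J_j(\hat\theta)\big)^\top r_j(\hat\theta).
$$

Divide by $\tau$ and let $\tau\downarrow0$. The left side tends to $\nabla^2\ell_j(\hat\theta)h$, and the first term on the right tends to $\mathbf F_jh$. The last term has norm at most $\tilde C_f\|r_j(\hat\theta)\|$ throughout. ∎

## Appendix B: Proofs of Lem. 1 and Th. 1

*Proof of Lem. 1.* Let $\alpha$ be the smallest eigenvalue of $\mathbf F$. Put $g\triangleq\|b\|=\tilde g_i/n$ and $\rho\triangleq\tilde C_f\bar E_n$, so that

$$
\Delta_0=\frac{2g}{\mu^2}\Big(\frac{QC_f^2}{n}+\rho\Big).
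$$

Optimality of $\hat\theta$ says that $b\in\nabla G(\hat\theta)+\partial(\lambda\pi)(\hat\theta)$. Hence $b$ is a subgradient at $\hat\theta$ of both $G+\lambda\pi$ and $S$. These functions are strongly convex with constants $\mu$ and $\max\{\alpha,\nu_n\}$, respectively, so Lem. 2 gives

$$
D\triangleq\|\hat\theta_{-i}-\hat\theta\|+\|\tilde\theta-\hat\theta\|\le\frac g\mu+\frac g{\max\{\alpha,\nu_n\}}.\tag{3}
$$

By Assump. 1, $\frac1n\sum_j\nabla^2\ell_j(\hat\theta)\succeq n\mu\mathbf I$. By Lem. 3, this matrix is within $\rho/n$ of $\mathbf F$, and $\alpha\le QC_f^2$. Therefore

$$
n\mu\le\alpha+\frac\rho n\le QC_f^2+n\rho.\tag{4}
$$

If $\alpha\ge\mu$, then (3) and (4) give $D\le2g/\mu\le\Delta_0$.

If $\alpha<\mu$, the first inequality in (4) gives $\rho\ge n(n-1)\mu$. Then

$$
D\le\frac g\mu+\frac g{\nu_n}=\frac{2n(n-1)g}{\mu}\le\frac{2g\rho}{\mu^2}\le\Delta_0.\qquad∎
$$

*Proof of Th. 1.* Since $T$ is $C_{T_1}$-Lipschitz, $\|\nabla T(\hat\theta)\|\le C_{T_1}$. Hence

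$$
\begin{aligned}
e_{\rm plug}(\tilde\theta)&\le\|T(\hat\theta_{-i})-T(\hat\theta)\|+\|T(\tilde\theta)-T(\hat\theta)\|\le C_{T_1}D,\\
e_{\rm lin}(\tilde\theta)&\le\|T(\hat\theta_{-i})-T(\hat\theta)\|+\|\nabla T(\hat\theta)(\tilde\theta-\hat\theta)\|\le C_{T_1}D,
\end{aligned}
$$

and $D\le\Delta_0$ by Lem. 1. ∎

## Appendix C: Proof of Corol. 1

Because $b=\nabla G(\hat\theta)-s$, the point $\tilde\theta^{\rm LW}$ minimizes $S-\langle s,\cdot\rangle$. So $s\in\partial S(\tilde\theta^{\rm LW})$, and Lem. 2 gives $\|\tilde\theta^{\rm LW}-\tilde\theta\|\le\|s\|/\nu$. Both $e_{\rm plug}$ and $e_{\rm lin}$ are $C_{T_1}$-Lipschitz, so the claim follows from Th. 1. ∎

## Appendix D: Proof of Prop. 1

Let $u\triangleq\hat\theta_{-i}-\hat\theta$. As in App. B, $b\in\partial(G+\lambda\pi)(\hat\theta)$, so Lem. 2 gives $\|u\|\le\tilde g_i/(nm)$.

Optimality of $\hat\theta_{-i}$ gives $-\nabla G(\hat\theta_{-i})\in\partial(\lambda\pi)(\hat\theta_{-i})$. By (1),

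$$
\xi\triangleq\nabla G(\hat\theta)+\mathbf Fu-\nabla G(\hat\theta_{-i})=\int_0^1\big(\mathbf F-\nabla^2G(\hat\theta+\tau u)\big)u\,d\tau
$$

is then a subgradient of $S$ at $\hat\theta_{-i}$. Since

$$
n\big(\mathbf F-\nabla^2G(\hat\theta)\big)=\mathbf F_i+\sum_{j\ne i}\big(\mathbf F_j-\nabla^2\ell_j(\hat\theta)\big),
$$

Lem. 3 and the Lipschitz continuity of $\nabla^2G$ yield

$$
\|\xi\|\le\frac{QC_f^2+\tilde C_f\bar E_n}{n}\|u\|+\frac{M'}2\|u\|^2\le\nu\delta.
$$

Lem. 2 now gives $\|\tilde\theta-\hat\theta_{-i}\|\le\delta$, and hence the plug-in bound. Finally,

$$
e_{\rm lin}(\tilde\theta)\le\|\nabla T(\hat\theta)(\hat\theta_{-i}-\tilde\theta)\|+\|T(\hat\theta+u)-T(\hat\theta)-\nabla T(\hat\theta)u\|\le C_{T_1}\delta+\tfrac12C_{T_2}\|u\|^2,
$$

and the bound on $\|u\|$ completes the proof. ∎
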